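# Sharp Density Thresholds for Disentangling Sparse Spikes, Kernel and Trend with Norm Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** PENDANTSS uses $\ell_p/\ell_q$ ratios for joint detrending and blind deconvolution, and is known to converge to a critical point. We determine when minimizing such a ratio returns the true signal. For $0<p\le1$, a high-passed $\ell_p/\ell_2$ ratio, under a crest-factor bound, exactly recovers a random spike train, any kernel of length $L$ and any trend on $K$ prescribed frequencies. It needs $N\ge(L^2+K)\,\mathrm{polylog}\,N$ samples. Recovery holds for every amplitude law of finite dynamic range when the spike density is below $1-2^{p/2-1}$. The threshold becomes $1/(1+2^{p/2-1})$ for symmetric laws, and $1/2$ under positivity. All three thresholds are sharp, and the $L^2$ term is necessary for this estimator. The proof rests on a new sharp moment inequality, a special case of which settles a conjecture of Havrilla and Tkocz.

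## I. Introduction and background

A chromatogram, a spectrum or a seismic trace is commonly modeled as
$$y=\bar{\boldsymbol\pi}*\bar s+\bar t+n\in\mathbb R^N. \tag{1}$$
The *spikes* $\bar s$ are sparse, the *kernel* $\bar{\boldsymbol\pi}$ is short, the *trend* $\bar t$ varies slowly, and $n$ is noise. Zheng, Chouzenoux and Duval [1] estimate the first three jointly. They high-pass the residual, as in BEADS [2], and penalize a norm ratio, in the line of [3]–[6]. Their theorem does not relate the estimate to the truth. They close by asking how the ratio should be tuned to the sparsity of the signal.

On the one hand, Donoho [7] proved large-sample consistency of blind deconvolution for criteria that are monotone under mixing of independent samples. Whether a given norm ratio has this property depends on the spike law. The finite-sample guarantees for ratios in [9], [10] assume a known operator, as does the classical recovery of spikes without their low frequencies [13].

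On the other hand, provable blind algorithms use other criteria. Kuo, Lau, Zhang and Wright [11] treat shift-incoherent kernels and densities below $L^{-1/2}$. Sun and Donoho [12] reach constant density for an invertible filter, given a good enough initial guess. Both assume Bernoulli–Gaussian spikes and no trend.

Our contributions are (i) a sharp moment inequality for sums of sparse variables, (ii) an exact and stable recovery theorem for (1) (both in Section III), and (iii) matching counterexamples, which yield a rule for choosing $(p,q)$ (Section IV). Exact recovery requires neither incoherence nor invertibility of the kernel. The results concern minimizers and near-minimizers. We do not claim that a particular algorithm finds them.

## II. Proposed problem formulation

### A. Spike, kernel and trend model

Indices are taken modulo $N$, convolution is cyclic, and $T$ is the shift. We write $\mathcal F$ for the unitary discrete Fourier transform and $|\cdot|_2$ for the Euclidean norm. The symbol $\operatorname{avg}$ denotes the mean over the $N$ indices. Double bars and brackets are normalized: $\|v\|_p^p=\operatorname{avg}|v_n|^p$ and $\langle u,v\rangle=\operatorname{avg}u_nv_n$.

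A *kernel* is a real vector supported in $\{0,\dots,L-1\}$. A *trend* is a real vector, of any magnitude, with spectrum in a given set $\Omega=-\Omega$ of $K$ frequencies. Typically $\Omega$ is a low-pass band. The orthogonal projector $H$ cancels $\Omega$.

The entries of $\bar s$ are independent copies of a variable $X$ with *density* $\theta=\mathbb P(X\ne0)>0$. We assume that $0<m\le|X|\le M$ whenever $X\ne0$. We also assume $0\in\Omega$ unless $\mathbb EX=0$.

### B. High-passed norm ratio penalties

Set
$$\Phi_{p,q}(s)=\frac{\|s\|_p^p}{\|Hs\|_q^p},\qquad \Phi=\Phi_{p,2}.$$
Without a trend, $\Phi_{p,q}^{1/p}$ is proportional to the usual $\ell_p/\ell_q$ ratio. For $\Lambda\ge\log N$, we bound the crest factor in time and in frequency:
$$C_1=\big\{s:\ Hs\neq0,\ \ \max(\|s\|_\infty,\|\mathcal FHs\|_\infty)\le\Lambda\|Hs\|_2\big\}.$$
Let $C_2$ be any set of nonzero kernels that contains $\bar{\boldsymbol\pi}$. Given $\sigma\ge\|Hn\|_2$, we study
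$$\underset{s\in C_1,\ \boldsymbol\pi\in C_2}{\text{minimize}}\ \ \Phi(s)\quad\text{subject to}\quad\|H(y-\boldsymbol\pi*s)\|_2\le\sigma. \tag{2}$$
The trend estimate is $\hat t=(\mathrm{Id}-H)(y-\hat{\boldsymbol\pi}*\hat s)$.

Problem (2) is an unsmoothed, constrained form of the problem in [1]. It adds two safeguards: the filter $H$ in the denominator and the bound on the spectrum. Section IV shows that neither can be dropped.

## III. Recovery guarantees

### A. Problem structure

Outside $\Omega$, a feasible $s$ is essentially a filtered copy of $\bar s$. Its entries resemble sums $c+\sum_i a_iX_i$, where the offset $c$ comes from the trend, and the denominator of $\Phi$ fixes $\sum_i a_i^2$. This suggests asking when a single summand minimizes the $p$-th moment. From now on,
$$p\in\,]0,1],\qquad r=2^{p/2-1}.$$

### B. A sharp moment inequality

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent real variables with finite $p$-th moments. Assume either that*

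- *$\mathbb P(X_i\ne0)\le1-r$ for all $i$, or that*
- *all $X_i$ are symmetric, with $\mathbb P(X_i\ne0)\le1/(1+r)$.*

*Then, for every $c\in\mathbb R$,*
$$\Big(\mathbb E\Big|c+\sum_iX_i\Big|^p\Big)^{2/p}\ \ge\ \sum_i\big(\mathbb E|X_i|^p\big)^{2/p}. \tag{3}$$
*Neither density bound can be increased.*

Inequality (3) has the form of the entropy power inequality. The use of such superadditivity to justify a deconvolution criterion goes back to [7], [8].

The closest earlier result is due to Havrilla and Tkocz [15, Theorem 4]. They proved (3) for $p=1$, $c=0$ and weighted sums of i.i.d. symmetric variables of density at most $1/2$. They conjectured that the optimal bound is $2-\sqrt2$ [15, Section 4]. This is the value of $1/(1+r)$ at $p=1$. Like theirs, our proof starts from Haagerup's Fourier method [14].

### C. Recovery result

We consider three regimes.

- **(G)** General spikes, with $\theta<1-r$.
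- **(S)** Symmetric spikes, with $\theta<1/(1+r)$.
- **(P)** Nonnegative spikes, with $\theta<1/2$. Here the constraint $s\ge0$ is added to $C_1$, as in [1].

Modulo scale and shift, the distance to the truth is
$$d(s)=\min_{a\in\mathbb R,\ j}\|s-aT^j\bar s\|_1 .$$

**Theorem 2.** *Assume (G), (S) or (P). There exist $A$, depending only on $p$, and $N_0$, depending on $p$ and the law of $X$, with the following property. Let*
$$N\ge N_0,\qquad N\ge\Lambda^A(L^2+K).$$
*With probability at least $1-1/\Lambda$, we have $\bar s\in C_1$ and the next statement holds for all nonzero kernels $\bar{\boldsymbol\pi},\boldsymbol\pi$ simultaneously. If $s\in C_1$ and $e\in\mathbb R^N$ satisfy $\|Hs\|_2=1$ and*
$$H\big(\boldsymbol\pi*(s-e)\big)=H(\bar{\boldsymbol\pi}*\bar s),$$
*then*
$$d(s)\le\Lambda^A\max\big\{\|e\|_2,\ \Phi(s)-\Phi(\bar s)\big\}. \tag{4}$$
*Moreover, if $e=0$ and $s=aT^j\bar s$, then $\bar{\boldsymbol\pi}=aT^j\boldsymbol\pi$.*

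**Corollary 1.** *On this event, the following hold.*

1. *If $n=0$ and $\sigma=0$, then $(\bar s,\bar{\boldsymbol\pi})$ solves (2). Every solution satisfies, for some $a\neq0$ and $j$,*
$$\hat s=aT^j\bar s,\qquad \hat{\boldsymbol\pi}=a^{-1}T^{-j}\bar{\boldsymbol\pi},\qquad \hat t=\bar t.$$
2. *Suppose that every kernel in $C_2$ has frequency response of modulus at least $\kappa_0$ outside $\Omega$. Then every feasible $\hat s$ with $\Phi(\hat s)\le\Phi(\bar s)$ satisfies $d(\hat s)\le2\Lambda^A\sigma/\kappa_0$.*

*Proof.* The normalization $\|Hs\|_2=1$ is reached by rescaling $s$, $e$ and $\boldsymbol\pi$. For part 1, take $e=0$. For part 2, obtain $e$ from $H(\hat{\boldsymbol\pi}*\hat s-\bar{\boldsymbol\pi}*\bar s)$ by inverting $\hat{\boldsymbol\pi}$ outside $\Omega$. Then $\|e\|_2\le2\sigma/\kappa_0$. ∎

All theorems are proved in the supplementary material.

## IV. Sharpness and parameter choice

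Take $\Lambda=\log N$ and no noise. We say that recovery *fails* if, with probability tending to one as $N\to\infty$, some feasible signal has a strictly smaller ratio than $\bar s$.

**Theorem 3.**

1. *In each regime, and for every $\theta<1$ above its threshold, recovery fails for some law of density $\theta$.*
2. *Without positivity, $\Phi_{p,q}$ with $p>1$ and $q\ge2$ fails for some law at every density $\theta\in\,]0,1[$.*
3. *Without positivity, $\Phi_{p,q}$ with $p\le1$ and $q>2$ fails for some law of density strictly below $1-r$.*
4. *If $N=L^2$ and $\Omega=\{0\}$, recovery of a box kernel fails for every law in (G), (S) or (P).*
5. *For each of these laws, recovery fails with bounded $L$ and $K$ if the spectral bound is removed from $C_1$. The same holds, for $p=1$, if $\|Hs\|_2$ is replaced by $\|s\|_2$ in $\Phi$.*

*The failures in parts 1–3 occur with $L=2$ and $K=1$. They also occur with both kernels in the unit simplex and $L^2+K=O(N^{0.9})$.*

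**Table I.** Sharp density thresholds for $q=2$.

| $p$ | General | Symmetric | Positive |
|---|---|---|---|
| $1$ | $0.293$ | $0.586$ | $0.5$ |
| $0.75$ | $0.352$ | $0.607$ | $0.5$ |
| $0.5$ | $0.405$ | $0.627$ | $0.5$ |
| $\to0$ | $1/2$ | $2/3$ | $0.5$ |

For general spikes of unknown law, this answers the tuning question of [1]:
$$q=2,\qquad p\le1,\qquad p<2+2\log_2(1-\theta).$$
Under positivity, every $p\le1$ gives the same threshold. The thresholds are worst-case over amplitude laws, so a particular law may allow a higher density.

## V. Conclusion and perspectives

A suitably safeguarded norm ratio separates spikes, kernel and trend exactly, up to a density given in closed form. The threshold does not depend on the conditioning of the kernel or on the magnitude of the trend. We have not optimized $A$ or $N_0$, so the guarantee is not quantitative at the short record lengths used in [1]. It remains open whether the alternating iterations of [1], adapted to (2), reach a global minimizer.

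## References

[1] P. Zheng, E. Chouzenoux, L. Duval, "PENDANTSS: PEnalized Norm-ratios Disentangling Additive Noise, Trend and Sparse Spikes," arXiv:2301.01514, 2023.

[2] X. Ning, I. W. Selesnick, L. Duval, "Chromatogram baseline estimation and denoising using sparsity (BEADS)," *Chemometr. Intell. Lab. Syst.*, 2014.

[3] W. C. Gray, "Variable norm deconvolution," Stanford Exploration Project, Rep. SEP-14, 1978.

[4] D. Krishnan, T. Tay, R. Fergus, "Blind deconvolution using a normalized sparsity measure," *Proc. CVPR*, 2011.

[5] A. Repetti, M. Q. Pham, L. Duval, E. Chouzenoux, J.-C. Pesquet, "Euclid in a taxicab: Sparse blind deconvolution with smoothed $\ell_1/\ell_2$ regularization," *IEEE Signal Process. Lett.*, 2015.

[6] A. Cherni, E. Chouzenoux, L. Duval, J.-C. Pesquet, "SPOQ $\ell_p$-over-$\ell_q$ regularization for sparse signal recovery applied to mass spectrometry," *IEEE Trans. Signal Process.*, 2020.

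[7] D. Donoho, "On minimum entropy deconvolution," in *Applied Time Series Analysis II*, 1981.

[8] P. J. Huber, "Projection pursuit," *Ann. Statist.*, 1985.

[9] P. Yin, E. Esser, J. Xin, "Ratio and difference of $l_1$ and $l_2$ norms and sparse representation with coherent dictionaries," *Commun. Inf. Syst.*, 2014.

[10] L. Yu, N.-J. Huang, "Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: Theory and algorithm," arXiv:2605.25397, 2026.

[11] H.-W. Kuo, Y. Lau, Y. Zhang, J. Wright, "Geometry and symmetry in short-and-sparse deconvolution," arXiv:1901.00256, 2019.

[12] Q. Sun, D. Donoho, "Convex sparse blind deconvolution," arXiv:2106.07053, 2021.

[13] D. Donoho, P. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, 1989.

[14] U. Haagerup, "The best constants in the Khintchine inequality," *Studia Math.*, 1981.

[15] A. Havrilla, T. Tkocz, "Sharp Khinchin-type inequalities for symmetric discrete uniform random variables," arXiv:1912.13345.

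[16] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[17] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968; R. Pollack, M.-F. Roy, "On the number of cells defined by a set of polynomials," *Mathematika*, 1993.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'analyse fonctionnelle*, 1980–81.

[20] J. Bourgain, L. Tzafriri, "Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis," *Israel J. Math.*, 1987.

---

# Supplementary Material

## I. Proof of Theorem 1

Let $C_p$ be the constant for which $|z|^p=C_p\int_0^\infty(1-\cos zt)\,t^{-1-p}dt$. Define
$$J(\rho,\lambda)=C_p\int_0^\infty\big(1-|1-\rho+\rho\cos t|^\lambda\big)\,t^{-1-p}dt .$$

**Lemma 1.** *We have $J(\rho,\lambda)\ge\rho\lambda^{p/2}$ if $0\le\rho\le1/(1+r)$ and $\lambda\ge2$, and also if $0\le\rho\le1/2$ and $\lambda\ge1$.*

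*Proof.* For $\lambda\ge1$, $J$ is concave in $\rho$ and vanishes at $\rho=0$. Hence $J/\rho$ is nonincreasing in $\rho$, and two cases suffice. Expanding the powers gives
$$J(\rho,1)=\rho,\qquad J(\rho,2)=2\rho\big(1-\rho(1-r^2)\big).$$

*Case $\rho=1/2$, $1\le\lambda\le2$.* The function $J$ is concave in $\lambda$, and $r^2=2^{p-2}\ge p/2$. Therefore
$$2J\ge1+(\lambda-1)r^2\ge1+(\lambda-1)p/2\ge\lambda^{p/2}.$$

*Case $\rho=1/(1+r)$, $\lambda\ge2$.* Equality holds at $\lambda=2$, so we compare derivatives. Put $v=\rho(1-\cos t)$. By periodicity,
$$\partial_\lambda J=C_p\int_0^\pi|1-v|^\lambda\log\frac1{|1-v|}\ \sum_{k\in\mathbb Z}|t+2\pi k|^{-1-p}\,dt .$$
We have $\sum_k(t+2\pi k)^{-2}=1/(4\sin^2(t/2))=\rho/(2v)$. Since $1+p\le2$, the sum in the integrand is at least $(\rho/(2v))^{(1+p)/2}$.

Keep only the range $v<1$. Use $dt=dv/\sqrt{v(2\rho-v)}$ and substitute $v=1-e^{-u}$. This gives
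$$\partial_\lambda J\ge\frac{C_p}2\Big(\frac\rho2\Big)^{p/2}\int_0^\infty e^{-\lambda u}u^{-p/2}k(u)\,du,\qquad k(u)=\frac{(u/v)^{1+p/2}\,e^{-u}}{\sqrt{1-v/(2\rho)}}.$$
Let $m_p$ be the $p$-th absolute moment of a standard Gaussian. With $k$ replaced by $1$, the right side is the $\lambda$-derivative of
$$C_p\int_0^\infty(1-e^{-\lambda\rho t^2/2})\,t^{-1-p}dt=m_p(\rho\lambda)^{p/2}.$$
Let $W$ be Gamma distributed, with shape $\beta=1-p/2$ and rate $\lambda$. We have shown that
$$\partial_\lambda J\ge\tfrac p2\lambda^{p/2-1}\,m_p\,\rho^{p/2}\,\mathbb Ek(W).$$
It remains to prove
$$\log m_p+\beta\log(1+r)+\log\mathbb Ek(W)\ge0. \tag{5}$$

The bound $\sinh z/z\le e^{z^2/6}$ gives $\log(u/v)\ge u/2-u^2/24$. With $\alpha=1/(2\rho)\in[3/4,1]$, Hoeffding's lemma gives $\log(1-\alpha+\alpha e^{-u})\le-\alpha u+u^2/8$. Hence
$$\log k(u)\ge\frac{(2p-1)u-u^2}8 .$$
For $\lambda\ge2$ we have $\mathbb EW^2\le\mathbb EW\le\beta/2$. Write $z=1-p\in[0,1[$. Jensen's inequality yields $\log\mathbb Ek(W)\ge-\beta z/8$.

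The function $\log(1+r)=\log(1+2^{-(1+z)/2})$ is convex in $z$. Its tangent at $0$ gives $\log(1+r)\ge0.53-0.145z$. Thus
$$\beta\big(\log(1+r)-z/8\big)\ge\tfrac12(1+z)(0.53-0.27z)\ge0.26 .$$
Finally, $m_p=\sqrt{2/\pi}\,2^{-z/2}\,\Gamma(1-z/2)$. The Taylor series of $\log\Gamma(1-w)$ has positive coefficients and begins with $\gamma_{\rm Euler}w+\pi^2w^2/12$. Hence
$$\log m_p\ge-0.226-0.06z+0.2z^2>-0.24 .$$
This proves (5). ∎

We also need a bound for a single summand. If $X$ has density $\theta$, then
$$(\forall z\in\mathbb R)\qquad\mathbb E|X+z|^p\ge\mathbb E|X|^p+\kappa|z|^p, \tag{6}$$
where $\kappa=1-2\theta$ in general, and $\kappa=1-2\theta(1-r^2)$ for symmetric $X$.

The general case follows from $|X+z|^p\ge|X|^p-|z|^p$ on $\{X\ne0\}$. The symmetric case follows from
$$\tfrac12\big(|1+z|^p+|1-z|^p\big)\ge1-(1-2^{p-1})|z|^p .$$
To verify this, note that the left side is even, concave on $[0,1]$ with endpoint values $1$ and $2^{p-1}$, and nondecreasing on $[1,\infty[$. At either threshold of Theorem 1, $\kappa=2^{p/2}-1$.

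*Proof of Theorem 1.* In the general case, let $Y_i$ be i.i.d. Bernoulli variables of density $\theta_*=1-r$. In the symmetric case, let them be i.i.d. symmetric variables on $\{-1,0,1\}$ of density $\theta_*=1/(1+r)$. We show by induction on $n$ that
$$\mathbb E\Big|c+\sum_{i\le n}a_iY_i\Big|^p\ge\theta_*|a|_2^p . \tag{7}$$
The case $n=0$ is trivial. Assume that $|a|_2=1$, that no $a_i$ vanishes, and that $|a_1|$ is the largest modulus.

Suppose first that $a_1^2\ge1/2$, and put $b=(1-a_1^2)^{1/2}\le|a_1|$. By (6) and induction, the left side of (7) is at least
$$\theta_*\big(|a_1|^p+(2^{p/2}-1)b^p\big)\ge\theta_* .$$
The last step holds because the convex function $u\mapsto(1+u^{2/p})^{p/2}$ lies below its chord on $[0,1]$.

Suppose now that all $a_i^2<1/2$. Let $f$ be the characteristic function of $Y_1$. The weighted AM–GM inequality gives $\prod_i|f(a_it)|\le\sum_ia_i^2|f(a_it)|^{1/a_i^2}$. The left side of (7) is therefore at least
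$$\sum_ia_i^2\,|a_i|^p\,I_i,\qquad I_i=C_p\int_0^\infty\big(1-|f(t)|^{1/a_i^2}\big)t^{-1-p}dt .$$
In the symmetric case, $I_i=J(\theta_*,a_i^{-2})$. In the Bernoulli case, $|f|^2=1-\rho+\rho\cos t$ with
$$\rho=2\theta_*(1-\theta_*)=2^{p/2}\theta_*\le1/2,$$
so $I_i=J(\rho,a_i^{-2}/2)$. In both cases Lemma 1 gives $I_i\ge\theta_*|a_i|^{-p}$, and (7) follows.

For general summands, write $X_i=R_iY_i$ in law, with all factors independent and $R_i$ allowed to vanish. Conditioning on the $R_i$, (7) gives
$$\mathbb E\Big|c+\sum_iX_i\Big|^p\ge\theta_*\,\mathbb E\Big(\sum_iR_i^2\Big)^{p/2}. \tag{8}$$
The reverse Minkowski inequality in $L^{p/2}$ now yields (3).

For sharpness, give the $Y_i$ an arbitrary density $\theta$. Then
$$\frac{\mathbb E|Y_1-Y_2|^p}{2^{p/2}\,\mathbb E|Y_1|^p}=\frac{1-\theta}r\ \ \text{(Bernoulli)},\qquad \frac{1-\theta(1-r^2)}r\ \ \text{(symmetric)}. \tag{9}$$
Each is less than $1$ exactly when $\theta>\theta_*$. ∎

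## II. Proof of Theorem 2

### A. Conventions and tools

Rescale so that $\operatorname{Var}X=1$. Put $x=\bar s$, $\mu=\mathbb EX$ and $\xi=x-\mu$, so that $\mathcal Fx=\mathcal F\xi$ outside $\Omega$. Positive constants $c,C$ depend only on $p$ and the law. Since $\Lambda\ge\log N_0$, we may assume that they lie in $[1/\Lambda,\Lambda]$.

Let $\zeta=\Lambda^{-A}$, so that $L^2+K\le\zeta N$. The symbol $\varepsilon$ denotes any *negligible* quantity, meaning one of modulus at most $\Lambda^{\alpha}\zeta^{\beta}$ with $\alpha,\beta>0$ depending only on $p$. Only finitely many such bounds occur. Choosing $A$ last makes all of them smaller than any prescribed negative power of $\Lambda$.

The *response* of a filter $g$ is $G=\sqrt N\mathcal Fg$. We have
$$|g|_2^2=\operatorname{avg}|G|^2,\qquad\|g*v\|_2\le|g|_2\,\|\mathcal Fv\|_\infty .$$
We write $\delta_j$ for the unit impulse at $j$, and $P_E$ for the projector onto the frequencies in $E$. We set $\varphi_\eta(t)=\min(|t|^p,\eta^{p-1}|t|)$, so that $0\le|t|^p-\varphi_\eta(t)\le\eta^p$.

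Besides Hoeffding's inequality, we use three standard results.

- **(T1)** Talagrand's inequality [16]. If $f$ is convex and $1$-Lipschitz for $|\cdot|_2$, then $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>u)\le Ce^{-cu^2}$.
- **(T2)** Symmetrization and contraction [17]. Call $F$ *admissible* if $F(u,\cdot)$ is $1$-Lipschitz, $F(u,0)=0$, and $\mathbb EF(X,t)=0$ for every $t$. For a fixed bounded set of vectors $h$, a fixed index set $I$ and independent random signs $\chi_n$,
$$\mathbb E\sup_h\Big|\sum_{n\in I}F(x_n,h_n)\Big|\le4\,\mathbb E\sup_h\Big|\sum_{n\in I}\chi_nh_n\Big|.$$
- **(T3)** Warren's bound [18]. A family of $R\ge k$ polynomials of degree at most $2$ in $k$ real variables has at most $(CR/k)^k$ sign patterns in $\{-1,0,1\}^R$.

### B. A margin in the moment inequality

**Lemma 2.** *There exist $c>0$ and $B\ge0$, with $B=0$ in (G) and (S), such that $\varphi(t)=|t|^p+B\max(-t,0)$ has the following property. Let $|a|_2=1$, let $j$ maximize $|a_j|$, and let $w\in\mathbb R$. Put $b^2=1-a_j^2$ and $S=w+\sum_la_l\xi_l$. Then*
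$$\Delta:=\mathbb E\varphi(S)-\mathbb E|X|^p\ge c\,\big(b^2+(w-a_j\mu)^2\big)^{p/2}.$$

*Proof.* The variable $Z=S-a_jx_j$ is independent of $x_j$, and $\mathbb EZ^2=b^2+(w-a_j\mu)^2$. Since $X$ is bounded, $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. Hölder's inequality then gives $\mathbb E|Z|^p\ge c(\mathbb EZ^2)^{p/2}$. The same comparison holds for $S$.

In every regime, (6) holds with $\kappa>0$. As $|a_j|^p\ge1-b^2$, we obtain
$$\Delta\ge c(\mathbb EZ^2)^{p/2}-Cb^2 . \tag{10}$$
This proves the lemma for $b\le b_0$, with $b_0$ a small constant. For $b\ge b_0$, it suffices by (10) to bound $\Delta$ below by a positive constant.

*Regimes (G) and (S).* Write $x_l=R_lY_l$ as in (8). Since $0<\theta<\theta_*$, we have $\operatorname{Var}(R_1^2)>0$. Put $Q=\sum_la_l^2R_l^2$. Strong concavity of $u^{p/2}$ on $[0,M^2]$ gives
$$Q^{p/2}\ge\sum_la_l^2|R_l|^p+c\sum_la_l^2(R_l^2-Q)^2 .$$
The last sum has mean $(1-\sum_la_l^4)\operatorname{Var}(R_1^2)\ge cb^2$. By (8), $\Delta\ge cb_0^2$.

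*Regime (P).* Suppose that no $B$ and no positive constant work. Then there are sums $S_k$ with $b\ge b_0$ such that
$$\mathbb E\max(-S_k,0)\to0,\qquad\limsup\mathbb E|S_k|^p\le\mathbb EX^p .$$
Their second moments are bounded. Sort the coefficients by decreasing modulus, and pass to a subsequence along which $w$ and each coefficient converge. By Lindeberg's theorem, $S_k$ converges in law to
$$S=w+\sum_{l\ge1}a_l\xi_l+Z_0,$$
where $Z_0$ is an independent centered Gaussian of variance $1-\sum_la_l^2$. We have $S\ge0$ and $\mathbb ES^p\le\mathbb EX^p$.

Positivity forces $Z_0=0$. So $\sum_la_l^2=1$, while $\max_l a_l^2\le1-b_0^2$. Hence $\sum_{l\le n}|a_l|>1$ for some $n$.

Let $M'=\operatorname{ess\,sup}X$. Put $X'_l=x_l$ if $a_l\ge0$, and $X'_l=M'-x_l$ otherwise. Each $X'_l$ has essential infimum $0$. The difference $S-\sum_{l\le n}|a_l|X'_l$ is independent of $X'_1,\dots,X'_n$, so it must be nonnegative. Also,
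$$\mathbb E(M'-X)^p\ge(1-\theta)M'^p\ge\theta M'^p\ge\mathbb EX^p .$$
The reverse Minkowski inequality gives $\mathbb ES^p\ge(\sum_{l\le n}|a_l|)^p\,\mathbb EX^p>\mathbb EX^p$, a contradiction. ∎

### C. Quotients of short filters

Let $\mathcal U$ be the set of responses of the filters $u+T^jv$, where $u,v$ are kernels and $j$ is arbitrary. For $U,V\in\mathcal U$, define
$$E(U,V)=\{k\notin\Omega:|U(k)|<|V(k)|\},\qquad\Gamma(U,V)=\frac UV\,\mathbf 1_{E(U,V)} .$$

**Lemma 3.** *There is a set $\mathcal N$ of at most $N^{CL}$ pairs $(U,V)$ such that every pair has a representative in $\mathcal N$ with the same $E$, and with $\Gamma$ uniformly within $N^{-3}$.*

*Proof.* Fix the two shifts, in one of $N^2$ ways. For each frequency, and each $t$ in a grid of $[-1,1]$ of step $N^{-3}/2$, consider
$$|V|^2-|U|^2,\qquad\operatorname{Re}(U\overline V)-t|V|^2,\qquad\operatorname{Im}(U\overline V)-t|V|^2 .$$
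These are $O(N^4)$ quadratic polynomials in the $4L$ coefficients. Choose one pair for each sign pattern, and apply (T3). ∎

Part (c) of the next lemma replaces the usual conditioning assumption on the kernel.

**Lemma 4.** *Let $D=C_0L\log N$, with $C_0$ a large constant. With probability at least $1-C/N$:*

*(a) $\|\mathcal F\xi\|_\infty\le C\sqrt{\log N}$, $\|P_\Omega\xi\|_2=\varepsilon$, $\|Hx\|_2=1+\varepsilon$ and $\Phi(x)=\mathbb E|X|^p+\varepsilon$. In particular, $x\in C_1$.*

*(b) Every set $E=E(U,V)$ with $|E|\ge D$ satisfies $|P_E\xi|_2^2\ge|E|/2$.*

*(c) If $U,V\in\mathcal U$ and $V\mathcal Fh=U\mathcal F\xi$ outside $\Omega$, then for every $\tau>0$,*
$$\#\{k\notin\Omega:|U(k)|>\tau|V(k)|\}\le C\log N\,\Big(L+\frac{N\|h\|_1^2}{\tau^2}\Big).$$

*Proof.* Part (a) follows from Hoeffding's inequality and $\|P_\Omega\xi\|_2^2\le(K/N)\|\mathcal F\xi\|_\infty^2$. Part (b) follows from $\mathbb E|P_E\xi|_2^2=|E|$, (T1) and a union bound over $\mathcal N$.

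For (c), we use Maurey's sampling argument [19]. Consider all nonzero vectors
$$f=\gamma'*\sum_{i\le R}\pm\delta_{n_i},$$
where $R\ge1$ and the response of $\gamma'$ is the $\Gamma$ of a pair in $\mathcal N$. For each $R$ there are at most $|\mathcal N|(2N)^R$ of them. By Hoeffding's inequality, with probability at least $1-C/N$ they all satisfy
$$\xi^\top f\le C\sqrt{(L+R)\log N}\ |f|_2 . \tag{11}$$

The set to be counted is $E=E(\tau V,U)$. Put $\omega=\|h\|_1/\tau$. We may assume $|E|\ge D$ and $\omega\le1$, since the claim is otherwise trivial. Let $\gamma$ have response $\Gamma(\tau V,U)$, so that $P_E\xi=\gamma*h/\tau$. Its representative $\gamma'$ satisfies
$$|\gamma'|_2^2\le|E|/N,\qquad|P_E\xi-\gamma'*h/\tau|_2\le N^{-2}.$$

The vector $h/\tau$ is $N\omega$ times a convex combination of signed impulses. Average $R=\lceil32N\omega^2\rceil$ independent samples from this combination. Some outcome gives a positive multiple $f$ of a vector in (11) such that
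$$|f-\gamma'*h/\tau|_2^2\le N^2\omega^2|\gamma'|_2^2/R\le|E|/32 .$$
By (b), $|f-P_E\xi|_2\le|P_E\xi|_2/3$. Since $f$ has spectrum in $E$, it follows that $\xi^\top f\ge|P_E\xi|_2|f|_2/2$. Now (11) and (b) give $|E|\le C(L+R)\log N$. ∎

### D. Two uniform laws of large numbers

Let $\mathcal W(k)$ be the set of real vectors whose spectrum has at most $k$ frequencies outside $\Omega$.

**Lemma 5.** *With probability at least $1-C/N$, the following holds for every $g$ with response $8\Lambda\Gamma(U,V)$ and every $w\in\mathcal W(\Lambda^2\zeta N)$ with $\|w\|_2\le N$:*
$$\|g*\xi\|_2=|g|_2+\varepsilon,\qquad\operatorname{avg}\varphi(g*\xi+w)=\mathbb E\operatorname{avg}\varphi(g*\xi'+w)+\varepsilon .$$
*The expectation is over an independent copy $\xi'$ of $\xi$.*

*Proof.* Replace $|t|^p$ in $\varphi$ by $\varphi_\eta(t)$ with $\eta=\zeta^{1/4}$, at negligible cost. Since
$$\varphi_\eta(t)=\eta^{p-1}|t|-\max(\eta^{p-1}|t|-|t|^p,0),$$
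the modified $\varphi$ is a difference of two convex $C/\eta$-Lipschitz functions. For fixed $(g,w)$, each empirical quantity is then a convex function of $\xi$, or a difference of two, with Lipschitz constants at most $C\Lambda/(\eta\sqrt N)$.

Discretize $g$ by Lemma 3. Discretize $w$ by listing its frequencies and rounding its Fourier coefficients to precision $N^{-2}$. This has negligible cost and leaves at most $\exp(C\Lambda^3\zeta N)$ pairs. By (T1) and a union bound, all deviations from the means are at most $C\Lambda\eta^{-1}(\Lambda^3\zeta)^{1/2}=\varepsilon$.

Finally, $\mathbb E\|g*\xi\|_2^2=|g|_2^2$, and the variance of $\|g*\xi\|_2$ is negligible by (T1). ∎

Exact recovery needs an error proportional to the distance from the truth. We obtain it by decoupling with random selectors, a device familiar from [20].

Let $\mathcal K$ be the set of pairs $(g,w)$ such that:

- $g=\gamma-\gamma_0\delta_0$, where $\gamma$ has response $t\,\Gamma(U,V)$ with $|t|\le N$, and $|g|_2\le1$;
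- $w\in\mathcal W(\Lambda^2L)$ and $\|w\|_1\le1$.

**Lemma 6.** *Uniformly over admissible $F$,*
$$\mathbb E\sup_{(g,w)\in\mathcal K}\big|\operatorname{avg}F\big(x_n,(g*\xi+w)_n\big)\big|\le\varepsilon .$$

*Proof.* Let $I$ contain each index independently with probability $\varrho=\zeta^{1/4}$. Put $h=g*\xi+w$ and $h^I=g*(\xi\mathbf 1_{I^c})+w$. For fixed $\xi,g,w$,
$$\operatorname{avg}F(x_n,h_n)=\varrho^{-1}\,\mathbb E_I\operatorname{avg}\mathbf 1_I(n)F(x_n,h_n).$$
Since $g_0=0$, the difference $h_n-h^I_n$ is independent of $\mathbf 1_I(n)$. Replacing $h$ by $h^I$ on the right therefore costs at most
$$\operatorname{avg}\mathbb E_I\big|(g*(\xi\mathbf 1_I))_n\big|\le\varrho\|\mathcal F\xi\|_\infty+C\sqrt\varrho .$$
Here we bounded each term using its mean and its standard deviation. This cost has negligible expectation.

Move the supremum inside $\mathbb E_I$, and condition on $I$ and $\xi\mathbf 1_{I^c}$. The vectors $h^I$ then form a fixed set. By (T2), it remains to bound $4\varrho^{-1}\mathbb E\sup|\langle\chi\mathbf 1_I,h^I\rangle|$.

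For the part $w$, project $\chi\mathbf 1_I$ onto $\Omega$ and the other frequencies of $w$. This gives
$$|\langle\chi\mathbf 1_I,w\rangle|\le\|P_\Omega(\chi\mathbf 1_I)\|_\infty+\frac{\Lambda^2L}{\sqrt N}\|\mathcal F(\chi\mathbf 1_I)\|_\infty .$$
The expectation of the right side is at most $C\sqrt{\log N}\,(\sqrt{K}+\Lambda^2L)/\sqrt N\le\Lambda^3\sqrt\zeta$.

For the other part, $\langle\chi\mathbf 1_I,g*(\xi\mathbf 1_{I^c})\rangle$ is conditionally subgaussian, with parameter $N^{-1/2}\|\mathcal F(\xi\mathbf 1_{I^c})\|_\infty$. By Lemma 3, the filters $g$ have a Euclidean $N^{-1}$-net of size $N^{CL}$. The expected supremum is thus at most $C\log N\sqrt{L/N}\le C\Lambda\sqrt\zeta$.

Both bounds remain negligible after division by $\varrho$. ∎

We now choose the functions $F$. Fix a constant $\eta\le m/2$ with $\eta^p\le\kappa(m/2)^p/2$. For $u$ in the support of $X$, set
$$\psi(u,t)=\varphi_\eta(u+t)-\varphi_\eta(u)\ \le\ |u+t|^p-|u|^p,\qquad\bar\psi(t)=\mathbb E\psi(X,t).$$
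Then
$$\bar\psi(t)\ge\tfrac\kappa2\,\varphi_\eta(t). \tag{12}$$
Indeed, (6) gives $\bar\psi(t)\ge\kappa|t|^p-\eta^p$, which suffices for $|t|\ge m/2$. For $\eta\le|t|\le m/2$ the loss $\eta^p$ is absent, because $|X+t|\ge\eta$. On $[0,\eta]$ and on $[-\eta,0]$, the function $\bar\psi$ is concave and vanishes at $0$, which gives the remaining case.

The following functions are admissible, after division by one constant:
$$F(u,t)=(u-\mu)t,\qquad F_i(u,t)=2^i\big(\psi(u,2^{-i}t)-\bar\psi(2^{-i}t)\big),\quad i\ge0. \tag{13}$$
Let $i_*=\lceil3\log_2N\rceil$. By Lemma 6 and Markov's inequality, with probability at least $1-1/(2\Lambda)$ the suprema over $\mathcal K$ are negligible for $F$ and for all $F_i$ with $i\le i_*$.

This extends to every $i>i_*$. The function $\psi(u,\cdot)$ is within $Ct^2$ of a positively homogeneous function, uniformly in $u$. The entries of $g*\xi+w$ have modulus at most $CN$, and on that range $|F_i-F_{i_*}|\le C/N$.

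We work from now on within this event and those of Lemmas 4 and 5. Their intersection has probability at least $1-1/\Lambda$.

### E. End of the proof

Let $s,e,\boldsymbol\pi,\bar{\boldsymbol\pi}$ be as in Theorem 2. Write $d=d(s)\le\Lambda$ and $\nu=\|e\|_2$. We may assume $d>0$ and $\nu\le\zeta d$. We must then prove
$$\Phi(s)-\Phi(x)\ge\zeta d. \tag{14}$$
Let $V$ be the response of $\boldsymbol\pi$. It vanishes at fewer than $L$ frequencies.

**Step 1: far from the truth.** Let $U$ be the response of $\bar{\boldsymbol\pi}$, so that $V\mathcal F(s-e)=U\mathcal F\xi$ outside $\Omega$. On $E_1=E(4\Lambda V,U)$, the spectral bound in $C_1$ gives $|\mathcal F\xi|\le(1+|\mathcal Fe|)/4$. Hence
$$|P_{E_1}\xi|_2^2\le(|E_1|+N\nu^2)/8,$$
and Lemma 4(b) forces $|E_1|\le\max(D,N\nu^2)$.

Let $g$ have response $8\Lambda\Gamma(U,8\Lambda V)$. Let $E$ be the set of $k\notin\Omega$ with $|U|\ge8\Lambda|V|$. Then $E\subset E_1\cup\{V=0\}$, so $|E|\le\Lambda^2\zeta N$. We have
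$$s=g*\xi+w+e,\qquad w=P_{\Omega\cup E}(s-e).$$
The spectral bound gives $\|Hw\|_2\le\Lambda\sqrt{|E|/N}+\nu=\varepsilon$. Thus $\|g*\xi\|_2=1+\varepsilon$, and Lemma 5 gives $|g|_2=1+\varepsilon$.

Put $a=g/|g|_2$, with $j$ and $b$ as in Lemma 2. In all regimes $\Phi(s)=\operatorname{avg}\varphi(s)$, since either $B=0$ or $s\ge0$. Also $|\varphi(t)-\varphi(t')|\le|t-t'|^p+B|t-t'|$, so removing $e$ and replacing $g$ by $a$ have negligible cost. Lemmas 5, 2 and 4(a) yield
$$\Phi(s)-\Phi(x)\ge cQ-\varepsilon,\qquad Q=\operatorname{avg}\big(b^2+(w_n-a_j\mu)^2\big)^{p/2}.$$
On the other hand,
$$s-a_jT^jx=e+(g-a)*\xi+(a-a_j\delta_j)*\xi+(w-a_j\mu).$$
This vector has $\|\cdot\|_p^p\le2\Lambda Q+\varepsilon$ and $\|\cdot\|_\infty\le2\Lambda$. Therefore $d\le4\Lambda^2Q+\varepsilon$, and
$$\Phi(s)-\Phi(x)\ge\Lambda^{-3}d-\varepsilon .$$
Either (14) follows, or $d$ is itself negligible. We assume the latter in Steps 2–4.

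**Step 2: local decomposition.** Let $(a,j)$ attain $d$. Shift $s$ and $e$ by $T^{-j}$, so that $s=ax+h$ with $\|h\|_1=d$. Since $\|x\|_1\ge\|Hx\|_2^2/M\ge c$, we have $|a|\le C\Lambda$ and $\|h\|_\infty\le C\Lambda$. Then $\|h\|_2^2\le C\Lambda d=\varepsilon$, and so $|a|=1+\varepsilon$.

Now let $U\in\mathcal U$ be the response of $T^{-j}\bar{\boldsymbol\pi}-a\boldsymbol\pi$. Outside $\Omega$ we have $V\mathcal F(h-e)=U\mathcal F\xi$, and $\|h-e\|_1\le2d$. Put $\tau=d\sqrt{N/L}$. Let $\gamma$ have response $\tau\Gamma(U,\tau V)$, and redefine $E=\{k\notin\Omega:|U|\ge\tau|V|\}$. Then
$$h=\gamma*\xi+v+e,\qquad v=P_{\Omega\cup E}(h-e).$$
Lemma 4(c) at level $\tau/2$, together with the bound on the zeros of $V$, gives $|E|\le\Lambda^2L$. Integrating the same estimate over levels gives
$$|\gamma|_2^2\le d^2+C\log N\int_d^\tau2t\Big(\frac LN+\frac{d^2}{t^2}\Big)dt\le C\Lambda^2d^2 .$$
Consequently $\|\gamma*\xi\|_2\le C\Lambda^2d$ and $\|v\|_1\le C\Lambda^2d$.

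We absorb the central tap of $\gamma$ into the scale. Put $a'=a+\gamma_0$, so that $|a'|=1+\varepsilon$, and write $s/a'=x+z$. Then
$$z=g*\xi+w+\frac e{a'},\qquad g=\frac{\gamma-\gamma_0\delta_0}{a'},\qquad w=\frac{v-\gamma_0\mu}{a'} .$$
We have $w\in\mathcal W(\Lambda^2L)$, because $0\in\Omega$ or $\mu=0$. By minimality of $d$, $\|z\|_1\ge d/2$. Also $\|z\|_\infty\le C\Lambda$.

Choose $i\ge0$ with $\Lambda^3d\le2^{-i}\le2\Lambda^3d$. Both $(2^ig,2^iw)$ and $(2^ig,0)$ belong to $\mathcal K$.

**Step 3: the numerator increases.** Apply the uniform bound for $F_i$ in (13), and then (12). Since $\psi$ is Lipschitz, $e$ contributes at most $C\nu\le\varepsilon d$. We obtain
$$\|x+z\|_p^p-\|x\|_p^p\ \ge\ \operatorname{avg}\psi(x_n,z_n)\ \ge\ \frac\kappa2\operatorname{avg}\varphi_\eta(z_n)-\varepsilon d\ \ge\ \frac{cd}\Lambda . \tag{15}$$
The last step uses $\varphi_\eta(t)\ge c|t|/\Lambda$ for $|t|\le C\Lambda$.

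**Step 4: the denominator is almost unchanged.** On $E$ we have both $|\mathcal Fh|\le3\Lambda$ and $|\mathcal Fh|\le\sqrt N d$. Hence
$$\|P_Eh\|_2^2+|\langle\xi,P_Eh\rangle|\le C\,\frac{\Lambda^2L}N\,\Lambda\sqrt N\,d\le\varepsilon d .$$
Next,
$$a'Hz=\gamma*\xi-\gamma_0H\xi+P_Eh+(H-P_E)e .$$
Since $d$ is negligible, this gives $\|Hz\|_2^2\le C\Lambda^4d^2+\varepsilon d\le\varepsilon d$. It also gives
$$a'\langle\xi,Hz\rangle=a'\langle\xi,g*\xi\rangle+\gamma_0\|P_\Omega\xi\|_2^2+\langle\xi,P_Eh\rangle+O(\nu).$$
Each term on the right has modulus at most $\varepsilon d$. For the first, use the function $F$ in (13). As $Hx=H\xi$, we conclude that
$$\|H(x+z)\|_2^2\le\|Hx\|_2^2+\varepsilon d .$$
Together with (15), this gives $\Phi(s)=\Phi(x+z)\ge\Phi(x)+cd/\Lambda$. So (14) holds, and (4) is proved.

**Step 5: the kernel.** Suppose that $e=0$ and $s=aT^jx$. The response $U$ of $u=\bar{\boldsymbol\pi}-aT^j\boldsymbol\pi$ satisfies $U\mathcal F\xi=0$ outside $\Omega$. By Lemma 4(b), $|E(0,U)|<D$. Thus $u$ has at most $K+D<N/4$ nonzero Fourier coefficients.

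The support of $u$ lies in two intervals of length $L$, so $u$ vanishes on at least $N/4$ consecutive indices. Invertibility of Vandermonde matrices gives $u=0$. ∎

## III. Proof of Theorem 3

For parts 1–3, take $\Omega=\{0\}$ and the competing kernel $\boldsymbol\pi=\delta_0$, and write $x=\bar s$. By Hoeffding's inequality, each competitor below lies in $C_1$ with probability tending to one. The limits follow from the law of large numbers.

*Part 1.* In (G) and (S), take the corresponding law in (9). Let $\bar{\boldsymbol\pi}=\delta_0-\delta_1$ and $s=x-Tx$. Then $\Phi(s)/\Phi(x)$ tends to the quantity in (9), which is less than $1$ above the threshold. In (P), take $X$ Bernoulli, $\bar{\boldsymbol\pi}=-\delta_0$ and $s=1-x\ge0$. The limit is $(1-\theta)/\theta$.

*Part 2.* Take $X$ Bernoulli, $\bar{\boldsymbol\pi}=\delta_0$ and $s=x-c$ with $c>0$ small. The denominator is unchanged. The derivative of $\mathbb E|X-c|^p$ at $c=0$ is $-p\theta<0$.

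*Part 3.* For $X$ Bernoulli and $s=x-Tx$ as in part 1,
$$\frac{\Phi_{p,q}(s)}{\Phi_{p,q}(x)}\longrightarrow2(1-\theta)\Big(\frac{(1-\theta)^{q-1}+\theta^{q-1}}2\Big)^{p/q}.$$
At $\theta=1-r$ we have $\theta<1-\theta\le2^{-1/2}$. Hence $(1-\theta)^{q-1}+\theta^{q-1}<2^{1-q/2}$, and the limit is less than $2r\,2^{-p/2}=1$. By continuity, this persists for slightly smaller $\theta$.

*Kernels in the simplex.* Let $j=\lfloor N^{1/3}\rfloor$, $b_n=2\max(1-|n|/j,0)$ and $\Omega=\{|k|\le N^{0.9}\}$. Replace the two kernels above by $T^j(\bar{\boldsymbol\pi}+b)\ge0$ and $\delta_j$. Replace $s$ by
$$s+H(b*x)+\|H(b*x)\|_\infty,$$
which fits the new data and preserves nonnegativity. Outside $\Omega$, the response of $b$ is $O(N^{-2/15})$. By Hoeffding's inequality, $\|H(b*x)\|_\infty$ and $\|P_\Omega(x-\mathbb EX)\|_\infty$ tend to zero in probability. The limits are therefore unchanged. Normalizing the true kernel to unit sum only rescales $s$.

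*Part 4.* Let $\boldsymbol\pi=\bar{\boldsymbol\pi}$ be the box of length $L$, and let $f$ be the indicator of the multiples of $L$. Then $\bar{\boldsymbol\pi}*f$ is constant, so $s=x+tf$ fits the data for every $t>0$. We have
$$\|s\|_p^p\le\|x\|_p^p+\frac{t^p}L,\qquad\|Hs\|_2^2\ge\|Hx\|_2^2+\frac{t^2/2-4Mt}L .$$
Hence $\Phi(s)<\Phi(x)$ for a large fixed $t$ and all large $L$. When $N=L^2$, we have $\|\mathcal Ff\|_\infty=1$, so $s\in C_1$.

*Part 5.* Without the spectral bound, the example of part 4 works for a large fixed $L$ dividing $N$.

For the last claim, take $\Omega=\{|k|<k_0\}$. Let $f\ge0$ be the Fejér kernel with spectrum $\Omega$, normalized to have maximum $1$. Then $\|f\|_1=1/k_0$ and $\|f\|_2^2\ge2/(3k_0)$. The signal $s=x+tf$ is feasible with the true kernel, and
$$\|s\|_1\le\|x\|_1+\frac t{k_0},\qquad\|s\|_2^2\ge\|x\|_2^2+\frac{2t^2/3-2Mt}{k_0}.$$
Choosing first $t$ and then $k_0$ as large constants makes $\|s\|_1/\|s\|_2$ strictly smaller than $\|x\|_1/\|x\|_2$. ∎
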